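# SPARSE OPTIMA, AN ALGORITHM AND AN EXACT FORMULATION FOR CAPACITATED NETWORK DESIGN WITH SKEW SUPERMODULAR REQUIREMENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study network design on an undirected graph with $n$ nodes, $m$ edges and $p$ terminals. Capacity is bought in batches of one size, an edge may receive any number of batches, and there are no flow costs. The number of batches needed across a cut is a symmetric skew supermodular function of the terminals on one side. This includes any number of commodities, with arbitrary demands, that use the network one at a time: the survivable network design problem with parallel edges.

We show that, however large the demands, some optimal solution consists of Steiner trees with $O(p\log p)$ branch nodes in total, and of shortest paths between only $O(p\log^4p)$ distinct terminal pairs. This gives an exact algorithm whose running time is $2^{O(p\log^5p)}$ times a polynomial in the input length. For fixed $p$ it also gives an exact linear programming formulation with $O(m)$ variables and $O(n)$ equations, whose size bound does not depend on the demands.

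An eight node example shows that the decomposition into trees can fail for two simultaneous commodities. The example also refutes one case of Sastry's characterization for that problem.

**Key words and phrases:** capacitated network design, survivable networks, Steiner trees, sparse integer optima, exact formulations

## 1 Introduction

This paper asks how complicated an optimal capacitated network must be when there are few terminals but large demands. Our starting point is the work of Sastry [15] on two commodities. He proposed that almost all batches follow shortest paths and that the others form one of a few small configurations. From this he derived an algorithm and a formulation of linear size. His least expected configuration, the *star*, is the sum of two Steiner trees on three terminals each. We show that sums of Steiner trees allow this programme to be carried out for any number of terminals, provided the cut requirement is skew supermodular. The requirement for two simultaneous commodities does not always have this property, and we show that the characterization in [15] can then fail.

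The uncapacitated problem can be solved for a fixed number of terminals by the Steiner tree algorithm of Dreyfus and Wagner [5]; see also Ng et al. [14]. For larger requirements, the closest earlier results depend on the size of the requirements.

- Jordán [11] bounded the number of Steiner points in a shortest $k$-edge-connected network by a function of both $k$ and $p$.
- Agrawal et al. [1] find a cheapest $k$-edge-connected spanning subgraph in time $2^{O(kn)}$.
- Feldmann, Mukherjee and van Leeuwen [7], using a lemma of Chekuri and Korula [3], decompose minimal solutions for pairwise requirements into trees. They obtain time $2^{O(\ell\log\ell)}n^{O(1)}$, where $\ell$ is the number of edges bought.

The last two algorithms also allow upper bounds on the edges, which we do not. Without upper bounds, the decomposition in [7] leads to an integer program with about $2^p$ variables, and so to a time bound doubly exponential in $p$. Our main result is that a nearly linear number of these variables is enough.

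The network design problem **ND** is as follows. We are given a connected simple graph $G=(N,E)$ with $n$ nodes and $m$ edges, a cost $w_e\ge0$ per batch on each edge, and a set $T\subseteq N$ of $p\ge2$ terminals. We are also given an integer valued function $R$ on the subsets of $T$, with $R(\emptyset)=0$, $R(X)=R(T-X)$ and

$$R(X)+R(Y)\le\max\{R(X\cap Y)+R(X\cup Y),\ R(X-Y)+R(Y-X)\}\tag{1}$$

for all $X,Y$. Let $c_y(S)$ be the sum of $y_e$ over the edges with exactly one end in $S$.

**Problem ND**

$$\text{Min }\sum_{e\in E}w_ey_e$$

subject to:

$$c_y(S)\ge R(S\cap T)\quad\text{for all }S\subseteq N,\qquad y\ge0,\quad y\text{ integer}.$$

The main example is the network synthesis model of Gomory and Hu [8], with costs and batches of size $C$. Commodity $k$ sends $d_k$ units from $s_k$ to $t_k$, and the commodities are served one at a time. Then

$$R(X)=\max\{\lceil d_k/C\rceil : X\text{ separates }s_k\text{ from }t_k\},\tag{2}$$

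where an empty maximum is zero. It is well known that this function satisfies (1); see [10].

Sparsity of *fractional* extreme solutions of cut covering problems follows by uncrossing the tight cuts [10]. That argument moves the solution by an arbitrarily small amount. An integer solution must move by whole batches, which can violate cuts that were not tight, and this is the main difficulty. Even when $T=N$, we know of no earlier subquadratic bound, independent of $R$, on the number of distinct edges needed in an integer optimum.

Section 2 proves the characterization of optimal solutions and gives the counterexample. Section 3 describes the algorithm and Section 4 the exact formulation. Section 5 treats some problems with simultaneous flows, and Section 6 concludes. All logarithms are to base 2.

## 2 Characterizing Optimal Solutions

We first show that a feasible network contains a feasible sum of trees. We then bound the branching of these trees, and finally the number of distinct paths.

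Let $U$ be a finite ground set. The *sides* of $X\subseteq U$ are $X$ and $U-X$. A *corner* of $X,Y$ is the intersection of a side of $X$ with a side of $Y$. The sets *cross* if all four corners are nonempty. We call a set function *skew supermodular* if it is symmetric and satisfies (1), and *skew submodular* if its negative is skew supermodular. A symmetric function satisfies (1) automatically for pairs that do not cross.

A set $X$ *splits* $A$ if $A$ meets both sides of $X$. Put $\delta_A(X)=1$ in this case and $\delta_A(X)=0$ otherwise. For a vector $q$ indexed by subsets, put
$$c_q=\sum_Aq_A\delta_A .$$
We identify a multiset of subsets, and in particular a set of edges, with its multiplicity vector. It *covers* a function $f$ if $c_q\ge f$.

Each $\delta_A$ is symmetric and submodular. Hence $\delta_A(X)+\delta_A(Y)$ is at least both $\delta_A(X\cap Y)+\delta_A(X\cup Y)$ and $\delta_A(X-Y)+\delta_A(Y-X)$. We use the following consequence throughout: **adding $c_q$ with $q\ge0$ to a skew submodular function gives a skew submodular function.**

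The first lemma is the standard uncrossing argument.

**Lemma 1** *Let $f$ be skew submodular, and let $f=0$ on a family $\mathcal L$ in which no two sets cross. If $f\ge0$ on every set that crosses no member of $\mathcal L$, then $f\ge0$ everywhere.*

**Proof**

Otherwise, choose $X$ with $f(X)<0$ that crosses as few members of $\mathcal L$ as possible. It crosses some $Y\in\mathcal L$. Since $f(X)+f(Y)<0$, some corner of $X,Y$ has negative value. This corner does not cross $Y$.

Suppose $Z\in\mathcal L$ does not cross $X$. Then a side of $Z$ lies in a side of $X$, and a side of $Z$ lies in a side of $Y$. These are the same side of $Z$, since otherwise a corner of $X,Y$ would be empty. So a side of $Z$ lies in one corner, and $Z$ crosses no corner. The negative corner therefore crosses fewer members than $X$ does, a contradiction. □

The next lemma is due to Bernáth and Király [2] and extends a theorem of Szigeti [18]. We include a proof.

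**Lemma 2** *Let $f$ be integer valued and skew supermodular. Suppose that a multiset of subsets has, for every $X$, at least $f(X)$ members that meet $X$. Then its members can be grouped so that the unions of the groups cover $f$.*

**Proof**

Ignore empty members, and let $b(X)$ be the number of members meeting $X$. Replace two members by their union as long as this preserves $b\ge f$. At the end, any two members both meet some set $Z$ with $b(Z)=f(Z)$. Let $c(X)$ be the number of members now split by $X$. Then $b(X)-c(X)$ is the number of members contained in $X$.

Suppose $\gamma=\max(f-c)>0$, and call a set *worst* if it attains this maximum. A worst set contains at least $\gamma$ members, and its complement is worst. Choose a minimal worst set $X_1$ and a minimal worst set $X_2\subseteq U-X_1$. Pick a member inside each, and a set $Z$ with $b(Z)=f(Z)$ that meets both members. We have
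$$c(X_1-Z)\le c(X_1)+b(Z)-b(Z-X_1),$$
$$c(X_1\cup Z)\le c(X_1)+b(Z)-b(Z\cap X_1).$$
For the first inequality, a member split by $X_1-Z$ but not by $X_1$ lies in $X_1$ and meets $Z$. For the second, a member split by $X_1\cup Z$ but not by $X_1$ misses $X_1$ and meets $Z$.

Apply (1) to $f$ at $X_1,Z$, and use $f\le b$ and $f(Z)=b(Z)$. It follows that $X_1-Z$ or $X_1\cup Z$ is worst. By minimality of $X_1$, the set $W=X_1\cup Z$ is worst.

Since $f-c$ is skew supermodular, $X_2-W$ or $X_2\cap W$ is worst. The first is a proper subset of $X_2$. So $X_2\cap W=X_2\cap Z$ is worst, and minimality gives $X_2\subseteq Z$. In the same way $X_1\subseteq Z$. Thus $Z=W$ is worst and contains at least $2\gamma$ members. But it contains exactly $b(Z)-c(Z)=f(Z)-c(Z)=\gamma$ members, a contradiction. □

For pairwise requirements, the following decomposition appears in [7].

**Lemma 3** *Let $y$ satisfy the constraints of **ND** in a graph that may have parallel edges. Then there are trees which together use each edge $e$ at most $y_e$ times, such that the terminals of each tree are exactly its leaves, and the leaf sets cover $R$.*

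**Proof**

Replace each edge $e$ by $y_e$ copies. We maintain a set $U$ with $T\subseteq U\subseteq N$, and a multiset of subsets of $U$ that covers $X\mapsto R(X\cap T)$. Each member has a connected subgraph containing it, and these subgraphs are edge disjoint. Initially $U=N$ and the members are the edges.

Let $v\in U-T$, and let $q^0$ consist of the members that avoid $v$. The function $f(X)=R(X\cap T)-c_{q^0}(X)$ is skew supermodular on $U-v$. A member containing $v$ is split by $X\subseteq U-v$ exactly when it meets $X$. So Lemma 2 applies to these members with $v$ removed. The subgraphs in a group all contain $v$, so their union is connected. We may therefore replace $U$ by $U-v$.

When $U=T$, discard the members with fewer than two elements. Take a spanning tree of each remaining subgraph, remove nonterminal leaves repeatedly, and cut the tree at its internal terminals. A set that splits the original member splits the leaf set of at least one piece. □

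For $A\subseteq N$, let $a(A)$ be the least cost of a tree in $G$ containing $A$. Let $K_A$ be such a tree with all its leaves in $A$, and let $\chi(K_A)$ be its incidence vector. A *cover* is a nonnegative integer vector $q$, indexed by the sets $A\subseteq T$ with $|A|\ge2$, such that $c_q\ge R$.

Every cover gives a feasible solution $y=\sum_Aq_A\chi(K_A)$. By Lemma 3, the optimal value of **ND** is therefore
$$OPT=\min\Big\{\sum_Aa(A)q_A : q\text{ is a cover}\Big\}.\tag{3}$$
Define the *branching number* $\beta(q)=\sum_Aq_A(|A|-2)$. It bounds the total number of nodes of degree at least three in the trees.

**Lemma 4** *If $q$ has least branching number among the optimal covers, then $\beta(q)\le2p\log(2p)$.*

**Proof**

Represent each copy of each member $A$ by a tree with leaf set $A$, total length $a(A)$, and $|A|-2$ inner nodes, all of degree three. To obtain it from $K_A$, attach the elements of $A$ as leaves by edges of length zero, split nodes of high degree by edges of length zero, and suppress nodes of degree two.

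Let $\Gamma$ be the graph on $T$ and the inner nodes formed by these trees, which share only terminals. It has $\beta(q)$ inner nodes and total length $OPT$. Every subtree of $\Gamma$ with terminal set $A'$ has length at least $a(A')$. Unit capacities on $\Gamma$ are feasible.

Call a node set $S$ of $\Gamma$ *tight* if $c_\Gamma(S)=R(S\cap T)$. The tree of $A$ contributes at least $\delta_A(S\cap T)$ to $c_\Gamma(S)$, and these lower bounds already sum to at least $R(S\cap T)$. For tight $S$ they all hold with equality, so a tight cut contains at most one edge of each tree. Different edges of one tree induce different partitions of its leaves. Hence a tight set $S$ is determined by $S\cap T$.

Fix a terminal $\rho$. Let $\mathcal L$ be a maximal family of nonempty tight sets that avoid $\rho$ and are pairwise nested or disjoint. Their intersections with $T-\rho$ are nonempty and distinct, so $|\mathcal L|\le2p-3$. Call an edge *inner* if it has an inner end. For such an edge $e$, let $\mathcal L_e$ be the set of members of $\mathcal L$ that split $e$.

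*Claim. The sets $\mathcal L_e$, for inner edges $e$, are nonempty and pairwise distinct.*

If $\mathcal L_e=\emptyset$, delete $e$. If $\mathcal L_e=\mathcal L_{e'}$, where $e'\ne e$ is no longer than $e$, delete $e$ and double the capacity of $e'$. In either case the cost does not rise, no cut loses more than one unit, and the members of $\mathcal L$ stay tight.

Consider a set that crosses no member of $\mathcal L$. If it was not tight, its constraint still holds. If it was tight, then by maximality one of its sides is empty or belongs to $\mathcal L$, so again its constraint holds. Lemma 1, applied to the new slack function, shows that the new capacities are feasible.

Apply Lemma 3 to these capacities in $\Gamma$. The leaf sets form an optimal cover. Its branching number is the total number of nodes of degree three in the new trees. An inner node of $\Gamma$ has degree three in at most one new tree, because at most one of its edges was doubled. An inner end of $e$ has degree three in none. The branching number has decreased, and this contradiction proves the claim.

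The members of $\mathcal L$, together with the whole node set as root, form a tree $\mathcal T$ under inclusion. It has fewer than $2p$ nodes. Let $\pi(v)$ be the smallest of these sets that contains $v$. Identify each member of $\mathcal L$ with the edge of $\mathcal T$ to its parent. For $e=vv'$, the set $\mathcal L_e$ is then the path in $\mathcal T$ from $\pi(v)$ to $\pi(v')$.

As in Sleator and Tarjan [17], at each nonleaf node of $\mathcal T$ call one child with the largest subtree *heavy* and the other children *light*. A path from the root enters a light child at most $\log(2p)$ times. So there are at most $2p\log(2p)$ pairs $(S,S')$ in which $S'$ belongs to the subtree of a light child of $S$.

Let $v$ be an inner node of $\Gamma$. Its three edges give three nonempty paths in $\mathcal T$ that start at $\pi(v)$. They are edge disjoint, since a tight cut contains at most one edge of each tree. At most one starts toward the parent, and at most one toward the heavy child. So we can choose an edge $vv'$ for which $(\pi(v),\pi(v'))$ is a pair of the kind just counted.

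Different inner nodes choose different edges, because $\pi(v')$ lies strictly below $\pi(v)$. By the claim they obtain different pairs. □

It remains to bound the number of distinct members of size two. Give the edges of an even cycle the values $+1$ and $-1$ alternately, and let $z$ be the resulting vector. The cycle is *balanced* for a set function $\sigma$ if $|c_z(X)|\le\sigma(X)$ wherever $\sigma$ is defined. When $\sigma$ is the slack of a solution that uses the cycle, this means that we can both add and subtract $z$.

The vector $z$ sums to zero at each node. Consequently,
$$c_z(X)=0\quad\text{if some side of }X\text{ contains no edge of the cycle.}\tag{4}$$

The idea of the next proof is to make nearly tight cuts exactly tight. We give up a few short cycles and count each of them as contributing less than it really does. This lowers the slack, leaves the degrees unchanged, and preserves skew submodularity.

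**Lemma 5** *Let $\lambda\ge1$ be an integer, and let $F$ be a simple graph on a set $U$ of $\nu$ nodes, where $1\le\nu\le2^\lambda$. Let $\sigma\ge0$ be a real function on the subsets of $U$ such that $\sigma-c_F$ is skew submodular. If no even cycle of $F$ is balanced for $\sigma$, then $F$ has at most $9000\lambda^3\nu\log\nu$ edges.*

**Proof**

We use induction on $\nu$. The case $\nu=1$ is trivial, so let $\nu\ge2$.

A *state* consists of a partition $\mathcal P$ of $U$ into *blocks* of size at most $\nu/2$, a set $D\subseteq F$ of edges joining different blocks, and a function $\tau\ge0$ on the unions of blocks, such that:

(a) $\tau$ is zero on each block, and $\tau-c_D$ is skew submodular on the unions of blocks;

(b) no even cycle of the graph $(U,D)$ is balanced for $\tau$;

(c) at most $256\lambda^3(\nu-|\mathcal P|)$ edges of $F-D$ join different blocks.

A state exists. Take singleton blocks and $D=F$. Obtain $\tau$ from $\sigma$ by lowering its values on singletons and their complements to zero. These sets cross no set, so (a) holds. Since $\tau\le\sigma$, so does (b).

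Fix a state with as few blocks as possible. A *ring* is a simple cycle in the multigraph obtained from $(U,D)$ by shrinking each block to a node. Let $V(\Phi)$ be the set of blocks on a ring $\Phi$.

*Step 1. If $\Phi_1,\dots,\Phi_h$ are edge disjoint rings with at most $256\lambda^3$ edges in total, then $\tau\ge g$, where*
$$g=\sum_{i=1}^h\big(c_{\Phi_i}-2\delta_{V(\Phi_i)}\big).$$

The function $g$ is symmetric and nonnegative, and is zero on each block. Suppose the assertion fails. Let $\theta\in[0,1)$ be the least value of $\tau(X)/g(X)$ over the sets with $g(X)>0$. Then $\tau'=\tau-\theta g$ is nonnegative, and it is zero on each block. It is also zero on some set $Y$ with $g(Y)>0$. Each side of $Y$ has at least two blocks, and we may assume $|Y|\le\nu/2$.

Let $D'$ be $D$ without the edges of the rings. The function
$$\tau'-c_{D'}=(\tau-c_D)+(1-\theta)\sum_ic_{\Phi_i}+2\theta\sum_i\delta_{V(\Phi_i)}$$
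is skew submodular. Make $Y$ a single block, remove from $D'$ the edges inside $Y$, and restrict $\tau'$ to unions of the new blocks. Conditions (a) and (c) hold.

To check (b), suppose that an even cycle among the remaining edges is balanced for the restriction. Let $z$ be either of its two alternating vectors. On unions of the old blocks, the function
$$\tau'+c_z=(\tau'-c_{D'})+c_{D'+z}$$
is skew submodular, because $D'+z\ge0$. By (4) it equals $\tau'$ on subsets of $Y$, and so it is zero on $Y$. It is nonnegative on subsets of $U-Y$ by assumption. By Lemma 1 with $\mathcal L=\{Y\}$, it is nonnegative everywhere. The cycle is thus balanced for $\tau'$, and hence for $\tau$, which is impossible.

We have found a state with fewer blocks. This contradiction completes Step 1.

*Step 2. By deleting at most $\nu$ edges from $D$, we obtain a set $D_1$ in which each node has at most one edge into each block.*

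Fix a block $B$. A cycle made of edges of $D$ leaving $B$ is even. For any union of blocks, the side that avoids $B$ contains no edge of this cycle, so the cycle is balanced by (4). By (b), the edges of $D$ leaving $B$ therefore form a forest.

Root each nontrivial tree of this forest at a node of $B$. Mark the edge from each other node of $B$ to its parent. A node outside $B$ now has at most one unmarked edge into $B$. Do this for all blocks and delete the marked edges.

*Step 3. If $|D_1|>8192\lambda^3\nu$, then $D_1$ has a nonempty subgraph $J$ of minimum degree at least $\Delta=4096\lambda^3$ with the following property. If nodes and edges are removed from $J$ so that each remaining node loses at most $256\lambda^2$ edges, then any two remaining nodes are still at distance at most $64\lambda^2$.*

This is the usual expander decomposition argument. Put $\varphi=1/(8\lambda)$, and let $\operatorname{vol}(W)$ be the sum of the current degrees in $W$. Starting from $D_1$, repeat the following operations while either applies.

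- If a node has positive degree less than $\Delta$, delete its edges.
- If a subset $W$ of a component has at most half the volume of that component, and fewer than $\varphi\operatorname{vol}(W)$ edges leave $W$, delete those edges.

The first operation deletes at most $\Delta\nu<|D_1|/2$ edges in all. For the second, charge $\varphi$ to each edge end in $W$. Each charge at least halves the volume of the component containing that end. The initial volume is at most $\nu^2\le2^{2\lambda}$, so an end is charged at most $2\lambda$ times. The second operation thus deletes at most $\varphi\cdot2\lambda\cdot2|D_1|=|D_1|/2$ edges. Some component $J$ with an edge survives.

Now remove nodes and edges as described, but continue to measure volumes in $J$. Let $W$ be a ball in the remaining graph with $\operatorname{vol}(W)\le\operatorname{vol}(J)/2$. Since $256\lambda^2=\varphi\Delta/2$, the number of remaining edges that leave $W$ is at least
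$$\varphi\operatorname{vol}(W)-256\lambda^2|W|\ge\tfrac12\varphi\operatorname{vol}(W).$$
Increasing the radius by one thus multiplies the volume by at least $1+1/(16\lambda)$, and $16\lambda$ such steps at least double it. Hence every ball of radius $32\lambda^2$ has more than half the volume of $J$. Any two of these balls meet, which completes Step 3.

*Step 4. We have $|D_1|\le8192\lambda^3\nu$.*

Otherwise take $J$ from Step 3. The edges of a maximum cut of $J$ form a bipartite graph of minimum degree at least three on at most $2^\lambda$ nodes. This graph has a cycle of length at most $2\lambda$, since otherwise a breadth first search would find at least $3\cdot2^{\lambda-1}$ nodes at depth $\lambda$. The cycle is even; let $z$ be its alternating vector. By (b), some union of blocks $X$ satisfies
$$\tau(X)<|c_z(X)|\le2\lambda.\tag{5}$$
By (4), the cycle has an edge $v_1v_3$ inside $X$ and an edge $v_2v_4$ outside $X$. The blocks $B_1,\dots,B_4$ containing $v_1,\dots,v_4$ are distinct.

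We construct $\lambda$ edge disjoint rings, one after another, each passing through $B_1,B_2,B_3,B_4$ in that order. To construct one ring, do the following for $i=1,\dots,4$, with indices modulo 4.

- Remove from $J$ the edges of the earlier rings, the two blocks $B_{i+2}$ and $B_{i+3}$, and the interior blocks of the paths already chosen for this ring.
- In what remains, find a path from $v_i$ to $v_{i+1}$ with at most $64\lambda^2$ edges.
- Shrink the blocks and shorten this path to a simple path from $B_i$ to $B_{i+1}$.

At most $2+192\lambda^2$ blocks are removed, and by Step 2 each costs a remaining node at most one edge. Each earlier ring costs a node at most two edges. The total loss at a node is at most $192\lambda^2+2\lambda\le256\lambda^2$, so Step 3 supplies the required path.

The four paths form a ring with at most $256\lambda^2$ edges. At least four of its edges cross the cut $X$, because $B_1,B_3$ lie in $X$ and $B_2,B_4$ do not. Step 1, applied to the $\lambda$ rings, gives $\tau(X)\ge\lambda(4-2)=2\lambda$. This contradicts (5).

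*Step 5. The induction.*

By (c) and Steps 2 and 4, at most $(256+1+8192)\lambda^3\nu\le9000\lambda^3\nu$ edges of $F$ join different blocks.

Let $F_B$ be the set of edges of $F$ inside a block $B$. For $Z\subseteq B$ put
$$\sigma_B(Z)=\min\{\sigma(X):X\cap B=Z\}\ge0 .$$
The function $\sigma-c_{F_B}=(\sigma-c_F)+c_{F-F_B}$ is skew submodular, and $c_{F_B}(X)$ depends only on $X\cap B$. Applying skew submodularity to minimizers for two subsets of $B$ shows that $\sigma_B-c_{F_B}$ is skew submodular on $B$.

An even cycle of $F_B$ that is balanced for $\sigma_B$ would be balanced for $\sigma$. By induction, $|F_B|\le9000\lambda^3|B|(\log\nu-1)$. Summing over the blocks and adding the edges between blocks proves the lemma. □

**Theorem 1** *Every instance of **ND** has an optimal solution $y=\sum_Aq_A\chi(K_A)$, where $q$ is a cover such that*

*(i) $\sum_Aq_A(|A|-2)\le2p\log(2p)$;*

*(ii) at most $9000\,p\lceil\log p\rceil^4$ two element sets $A$ have $q_A>0$.*

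**Proof**

Among the optimal covers, first minimize $\beta(q)$ and then minimize $\sum_Aq_A$. Among the finitely many covers that remain, maximize $\sum_Aq_A^2$. Part (i) is Lemma 4.

Let $F$ be the simple graph on $T$ formed by the pairs with $q_A>0$, and put $\sigma=c_q-R\ge0$. Then $\sigma-c_F=c_{q-F}-R$ is skew submodular. Suppose an even cycle of $F$, with alternating vector $z$, is balanced for $\sigma$. Then $q+z$ and $q-z$ are covers. Their average cost is $OPT$, so both are optimal. They have the same branching number and the same sum of entries as $q$, but one of them has a larger sum of squares. This is a contradiction, and Lemma 5 with $\lambda=\lceil\log p\rceil$ gives (ii). □

**Remark 1** *Both bounds are best possible up to constant and logarithmic factors. A Steiner tree can need $p-2$ branch nodes, and a spanning tree uses $p-1$ pairs. We have not tried to optimize the constants.*

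**Remark 2** *If $T=N$, Lemma 5 applies directly to the support of $y$. So every vertex of the convex hull of the integer solutions has $O(n\log^4n)$ nonzero entries. If instead $G$ is complete with metric costs, we can shortcut the nodes of degree two in $K_A$ that lie outside $A$. By (i), some optimal solution then uses at most $2p\log(2p)$ nonterminal nodes.*

**Example 1**

This example shows that condition (1) cannot be dropped from Lemma 3. Take the cycle
$$s_1,\ v_1,\ s_2,\ v_2,\ t_1,\ v_3,\ t_2,\ v_4$$
with the two chords $v_1v_3$ and $v_2v_4$. Every edge costs 1. Let $C=4$, and let two commodities with $d_1=d_2=6$ flow *simultaneously*, as in [15].

One batch on each edge is feasible, at cost 10. Each commodity sends 2 units on each of its two paths of length three, and 1 unit on each half of the cycle. Each chord carries $2+2$ units, and each cycle edge carries $2+1+1$ units.

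Every terminal needs 2 batches, and the cuts $\{s_1,v_1,s_2\}$ and $\{s_2,v_2,t_1\}$ each need 3. So a decomposition as in Lemma 3 would have to use all ten edges. No $v_i$ may be a leaf, so its three edges would lie in the same tree. There would then be only two trees, which cannot cover a requirement of 3.

The example also contradicts Theorem 2(ii) of [15], and the formula for the optimal cost in Section 3 of that paper. A shortest path for either commodity costs 3. A tree on three terminals costs at least 4, and a tree on all four costs at least 5. The independent, shared and star solutions of [15] therefore cost at least $12$, $3+3+5=11$ and $3+4+4=11$ respectively. None of them is optimal.

## 3 Algorithm

Put $M=20000\,p\lceil\log p\rceil^4$. A *pattern* is a family $\mathcal S$ of subsets of $T$, each of size at least two, whose sizes sum to at most $M$. Since $|A|\le3(|A|-2)$ when $|A|\ge3$, the support of the cover in Theorem 1 is a pattern. A pattern can be written as a word of length $2M$ in the terminals and one separating symbol. Hence there are at most $(p+1)^{2M}$ patterns.

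The algorithm has three steps.

1. Compute $a(A)$ and $K_A$ for all $A\subseteq T$.
2. For each pattern $\mathcal S$, solve the integer program (3) with $q_A=0$ for $A\notin\mathcal S$.
3. Take the cheapest cover found, and return $y=\sum_Aq_A\chi(K_A)$.

Assume that the costs are integers and that $R$ is available as a table. Let $L$ bound the binary lengths of $\sum_ew_e$ and of each value of $R$.

**Theorem 2** *Problem **ND** can be solved with $O(3^pn+2^p(m+n\log n))$ arithmetic operations, together with $2^{O(p\log^5p)}L^{O(1)}$ further time.*

**Proof**

Correctness follows from (3) and Theorem 1. The Dreyfus–Wagner recursion, as implemented by Erickson, Monma and Veinott [6], performs step 1 for all subsets together within the first bound. The same bound covers step 3.

Kannan [12] solves an integer program with $h$ variables in time $h^{O(h)}$ times a polynomial in its length. Each program in step 2 has at most $M$ variables and $2^p$ cut constraints. Step 2 therefore takes time
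$$(p+1)^{2M}M^{O(M)}(2^pL)^{O(1)}=2^{O(p\log^5p)}L^{O(1)}.\qquad\square$$

The exponent is nearly optimal. Take $T=N$, unit costs, and $R=2$ on all nonempty proper subsets. For $n\ge3$, the optimal value is $n$ exactly when $G$ is Hamiltonian. Under the Exponential Time Hypothesis there is therefore no algorithm with running time $2^{o(p)}n^{O(1)}$, even for this requirement [9].

## 4 An Exact Formulation

The formulation selects a cover from a fixed list, and builds the trees by flows that can split. To obtain the list we use the following case of the proximity theorem of Cook et al. [4].

**Theorem 3 (Cook, Gerards, Schrijver and Tardos [4])** *Consider a linear program in inequality form with $h$ variables. Suppose its constraint matrix is integer and has all subdeterminants at most $\Delta$ in absolute value. If both the program and its integer version have optimal solutions, then every optimal solution of the linear program is within $h\Delta$, in each coordinate, of an optimal integer solution.*

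For a pattern $\mathcal S$, let $Q(\mathcal S)=\{q\in\mathbb R^{\mathcal S}:q\ge0,\ c_q\ge R\}$. Its constraint matrix has entries 0 and 1, so its subdeterminants are at most $M!$ in absolute value. Let $\mathcal H$ consist, over all patterns $\mathcal S$, of the integer points of $Q(\mathcal S)$ that are within $M\cdot M!$ of a vertex of $Q(\mathcal S)$ in each coordinate. We extend these points by zeros.

Every member of $\mathcal H$ is a cover, and $\mathcal H$ does not depend on $G$ or $w$. By Theorems 1 and 3, it contains an optimal cover for every $G$ and every $w\ge0$. Each $Q(\mathcal S)$ has at most $(2^p+M)^M$ vertices, so
$$|\mathcal H|\le(p+1)^{2M}(2^p+M)^M(2M\cdot M!+1)^M=2^{O(p^2\log^4p)}.$$
The list can be constructed by enumeration.

For each nonempty $A\subseteq T$, fix a root $\rho_A\in A$. A unit of flow with *label* $A$ is one that must still reach every terminal in $A$. We use the following variables.

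- $\xi_q$, for $q\in\mathcal H$, selects the cover $q$.
- $x^A_{ij}$ is the flow with label $A$ on edge $ij$, from $i$ to $j$.
- $u_j^{B,B'}$, for an unordered pair of disjoint nonempty sets $B,B'\subseteq T$, is the amount of flow with label $B\cup B'$ that splits at node $j$. Each such unit becomes one unit with label $B$ and one with label $B'$.

Flow with label $\{j\}$ is absorbed at terminal $j$. Put $q_A=0$ when $|A|=1$.

**Reformulation ND(R)**

$$\text{Min }\sum_{ij\in E}w_{ij}\sum_A\big(x^A_{ij}+x^A_{ji}\big)$$

subject to, for every node $j$ and every nonempty $A\subseteq T$ with $A\ne\{j\}$,

$$\sum_i\big(x^A_{ji}-x^A_{ij}\big)+\sum_{\{B,B'\}:\,B\cup B'=A}u_j^{B,B'}-\sum_{\emptyset\ne B\subseteq T-A}u_j^{A,B}=\begin{cases}\sum_{q\in\mathcal H}q_A\xi_q&j=\rho_A\\0&\text{otherwise,}\end{cases}\tag{6}$$

and

$$\sum_{q\in\mathcal H}\xi_q=1,\qquad x,u,\xi\ge0 .$$

There are $O(2^pm+3^pn)+2^{O(p^2\log^4p)}$ variables and at most $2^pn+1$ equations. For fixed $p$ these numbers are $O(m)$ and $O(n)$, however large $R$ is.

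### 4.1 The dual variables

Give equation (6) the multiplier $\pi^A_j$, with $\pi^{\{j\}}_j=0$ for the omitted equations. Give the last equation the multiplier $\Theta$. The dual maximizes $\Theta$ subject to

$$\pi^A_j-\pi^A_i\le w_{ij},\qquad\pi_j^{B\cup B'}\le\pi_j^B+\pi_j^{B'},\qquad\Theta\le\sum_Aq_A\pi^A_{\rho_A}\quad(q\in\mathcal H).$$

We read $\pi^A_j$ as the cost of connecting node $j$ to all of $A$. The first constraint is the shortest path condition on node potentials. The second says that two trees containing $j$ can be joined at no extra cost. The third says that $\Theta$ is at most the cost of each cover in the list.

### 4.2 Integer optima

**Theorem 4** *For every instance of **ND**, the linear program **ND(R)** has optimal value $OPT$ and has an integer optimal solution. The convex hull of the feasible solutions of **ND** is the set of vectors $y$ that satisfy $y_{ij}\ge\sum_A(x^A_{ij}+x^A_{ji})$ on every edge, for some feasible solution of **ND(R)**.*

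**Proof**

Choose an optimal cover $q\in\mathcal H$ and set $\xi_q=1$. For each $A$ with $q_A>0$, direct $K_A$ away from $\rho_A$. Send $q_A$ units along each of its edges, labelled by the set of elements of $A$ beyond that edge. At each node $j$ of the tree, split the arriving label repeatedly into the labels of the outgoing edges, together with $\{j\}$ if $j\in A$. At the root, the arriving label is $A$. The sum of these flows is an integer feasible solution of cost $\sum_Aq_Aa(A)=OPT$.

For the dual, put $\pi^A_j=a(A\cup\{j\})$ and $\Theta=OPT$. Adding the edge $ij$ to a tree containing $A\cup\{i\}$ verifies the first dual constraint. Taking the union of two trees through $j$ verifies the second. Since $\pi^A_{\rho_A}=a(A)$, the third follows from (3). The primal and dual values agree, so both solutions are optimal.

The two sets in the last statement are nonempty polyhedra in the nonnegative orthant, and each is closed under increasing coordinates. They have the same minimum for every objective $w\ge0$, because $\mathcal H$ does not depend on $w$. Hence they are equal. □

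## 5 Related Problems

In the *network loading* problem of [15], the commodities flow simultaneously and may split. The total flow on an edge, in both directions together, is at most $Cy_e$. Example 1 shows that this problem does not in general have the structure found above. The following cases do.

**Corollary 1** *Theorems 1, 2 and 4 apply to undirected network loading, with one batch size and no flow costs, in each of these cases:*

*(i) there are at most three terminals;*

*(ii) there are $K$ commodities with positive demands, and $d_2+\dots+d_K\le C\lceil d_1/C\rceil-d_1$.*

**Proof**

(i) For demands on at most four terminals, the cut conditions are sufficient for a multicommodity flow to exist [16]. So we may take $R(X)$ to be the demand across $X$, divided by $C$ and rounded up. No two subsets of a set with at most three elements cross, so (1) holds.

(ii) We show that capacities satisfying requirement (2) carry all the commodities at once. The converse is clear. Replace each edge $e$ by $y_e$ copies of capacity $C$. There are $h=\lceil d_1/C\rceil$ edge disjoint simple paths $P_1,\dots,P_h$ from $s_1$ to $t_1$.

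For $k\ge2$, take a simple path from $s_k$ to $t_k$. If it meets none of $P_1,\dots,P_h$, route $d_k$ along it. Otherwise let $v$ and $v'$ be its first and last nodes on these paths. Route $d_k$ along it from $s_k$ to $v$, and from $v'$ to $t_k$. Between $v$ and $v'$ there are two cases.

- If $v$ and $v'$ lie on a common path $P_i$, route $d_k$ along $P_i$, and reserve $d_k$ on all of $P_i$.
- Otherwise $v\in P_i$ and $v'\in P_j$ with $i\ne j$. Using these two paths, send $d_k/2$ through $s_1$ and $d_k/2$ through $t_1$. Reserve $d_k/2$ on all of $P_i$ and on all of $P_j$.

The reservations on the $h$ paths add up to at most $d_2+\dots+d_K\le hC-d_1<C$. The unreserved capacity of these paths therefore carries commodity 1. Every other edge copy carries at most $d_2+\dots+d_K<C$. □

Case (ii) contains the uncapacitated problem of [14]. With $K=2$, after renumbering the commodities if necessary, it contains the instances in parts (iii) and (iv) of Theorem 2 of [15]. For those instances, the first star of [15] corresponds to the cover made of $\{s_1,t_1,s_2\}$, $\{s_1,t_1,t_2\}$ and copies of $\{s_1,t_1\}$.

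The table compares our bounds with the closest earlier ones. Our bounds assume that any number of batches may be placed on an edge. Polynomial factors in the running times are omitted.

| Question | Earlier bound | This paper |
|---|---|---|
| Time, commodities served one at a time | $2^{O(\ell\log\ell)}$ when $\ell$ batches are bought [7] | $2^{O(p\log^5p)}$ |
| Time, $k$-edge-connected spanning network | $2^{O(kn)}$ [1], or $2^{O(n^2\log n)}$ by [12] | $2^{O(n\log^5n)}$ |
| Nonterminal nodes needed, metric costs | depends on $p$ and the connectivity [11] | $2p\log(2p)$ |
| Distinct edges needed, $T=N$, arbitrary $R$ | $O(n^2)$, trivially | $O(n\log^4n)$ |

## 6 Conclusions

For skew supermodular requirements, with one batch size, no upper bounds on the edges and no flow costs, large demands do not force complicated networks. Some optimum has $O(p\log p)$ branch nodes in its trees, and all its other batches follow $O(p\log^4p)$ distinct shortest paths. This gives an algorithm whose dependence on $p$ is, under the Exponential Time Hypothesis, optimal up to logarithmic factors in the exponent. For fixed $p$ it gives an exact formulation of linear size.

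The results do not cover simultaneous commodities in general, where Example 1 shows that other configurations are needed. We leave open whether the two bounds in Theorem 1 can be reduced to $O(p)$, and whether the factor $2^{O(p\log^5p)}$ can be reduced to $2^{O(p)}$.
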